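# Limits of approximation for the derivatives of the Ising free energy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jerrum and Sinclair gave fully polynomial randomised approximation schemes for the partition function $Z$ of a ferromagnetic Ising system and for the first derivatives of $\ln Z$ in the inverse temperature $\beta$ and the field $B$. They asked whether the second derivatives can be approximated too. This paper determines, for derivatives of every fixed order, where such schemes end. The second derivatives and the third derivative in $B$ admit one. For every other derivative of order three or more, even the sign is #P-hard to compute, on unweighted graphs, at any fixed rational $\beta$ and any sufficiently small positive rational $B$. A corresponding classification is obtained in zero field.

The pure field derivatives of order $b\ge4$ have a sharp computational threshold. If $h_b$ is the largest zero of the $b$th derivative of $\ln\cosh$, they can be approximated for each fixed $\beta B>h_b$, while their sign is #P-hard for $0<\beta B<h_b$ (for rational parameters, with $\beta$ sufficiently small if $b\ge6$). For the fourth derivative the threshold is $\tanh\beta B=1/\sqrt3$. The proof rests on a sharp extension of the Griffiths–Hurst–Sherman inequality to higher derivatives in a uniform field.

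**Keywords:** Ising model, specific heat, susceptibility, cumulants, correlation inequalities, #P-hardness, approximation algorithms.

**AMS subject classifications:** 68Q17, 68W20, 68W25, 82B20.

## 1 Summary

A ferromagnetic Ising system has a set $[n]$ of $n$ sites, interaction energies $V_{ij}\ge0$, an inverse temperature $\beta>0$ and an external field $B$, which by symmetry we take to be non-negative. Its Hamiltonian and partition function are

$$H(\boldsymbol\sigma)=-\sum_{\{i,j\}}V_{ij}\sigma_i\sigma_j-B\sum_i\sigma_i,\qquad Z=\sum_{\boldsymbol\sigma\in\{-1,+1\}^n}\exp(-\beta H(\boldsymbol\sigma)).$$

What is measured in an experiment is usually one of the derivatives

$$F_{a,b}=\frac{\partial^{a+b}\ln Z}{\partial\beta^a\,\partial B^b}.$$

Up to simple factors, $F_{1,0}$ is the mean energy, $F_{0,1}$ the mean magnetic moment, $F_{2,0}$ the specific heat and $F_{0,2}$ the susceptibility. The $F_{0,b}$ with $b\ge3$ are the higher, or non-linear, susceptibilities.

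Jerrum and Sinclair [7] constructed a *fully polynomial randomised approximation scheme* (fpras) for each of $Z$, $F_{1,0}$ and $F_{0,1}$. In Section 5 of their paper they left open the existence of an fpras for the specific heat and the susceptibility. Our purpose is to find out how far their list of algorithms can be continued. For each fixed pair $(a,b)$ with $a+b\ge1$, the answer is as follows.

| Class of systems | An fpras exists | The sign is #P-hard |
|---|---|---|
| All ferromagnets | $a+b\le2$, or $(a,b)=(0,3)$ | all other pairs |
| $B=0$, with $b$ even | $a\le1$, or $(a,b)=(2,0)$ | all other pairs |
| $\beta B=h$ a fixed rational, with $a=0$, $b\ge4$ | $h=0$, or $h>h_b$ | $0<h<h_b$ |

Here $h_b$ is the largest zero of the $b$th derivative of $\ln\cosh h$. The hard instances are unweighted graphs at fixed values of $\beta$ and $B$; the permitted values are given in Theorems 1 and 2. An approximation within any ratio reveals the sign, so in the hard cases no efficient approximation exists unless every function in #P can be computed in randomised polynomial time.

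The last line of the table is perhaps the least expected. The fourth field derivative is easy in zero field, becomes hard as soon as a field is applied, and is easy again once $\tanh\beta B$ exceeds $1/\sqrt3$. By the Lee–Yang theorem [11], no physical phase transition occurs at that point.

Several earlier results bear on these questions. Sinclair and Srivastava [16], and Schulman, Sinclair and Srivastava [14], proved that *exact* evaluation of averages such as the magnetic moment, susceptibility and energy is #P-hard. Galanis, Štefankovič and Vigoda [3] proved inapproximability of averages in models whose partition function is itself hard to approximate. Goldberg and Jerrum [5] gave an fpras for the correlation of two spins in a zero-field ferromagnet, and showed that its sign is #P-hard in an *antiferromagnet*. We know of no previous inapproximability result for any $F_{a,b}$ of a ferromagnet. On the positive side, the sampling algorithm of Randall and Wilson [13] gives *additive* estimates of these derivatives, but such estimates do not yield an fpras when the derivative is exponentially small.

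Our lower bounds all come from one principle: if a derivative takes both signs on graphs at given rational values of $\beta$ and $B$, then its sign is #P-hard at those values. We use disjoint unions of stars or cycles as a ruler, against which a sign oracle measures the derivative with exponential accuracy. Differences of such measurements reveal $Z$. Binary search with a sign oracle is a technique of Goldberg and Jerrum [4, 5], and the idea of subtracting readings taken with different gadgets appears in [3].

The principle turns the classification into a search for examples and inequalities. We construct examples of both signs in all the hard cases of the table. To show that those for $F_{0,b}$ are best possible, we prove that $(-1)^bF_{0,b}\ge0$ for *every* ferromagnet whenever $\beta B\ge h_b$. Thus a field that is strong enough to fix the sign for a single spin is strong enough for any system. Since $h_3=0$, the case $b=3$ is the concavity theorem of Griffiths, Hurst and Sherman [6]. The cases $b\ge4$ appear to be new.

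Section 2 states the main theorems and collects the facts we need. Section 3 proves the inequality, and Section 4 presents the algorithms. The examples occupy Section 5, and the reduction is given in Section 6.

## 2 Derivatives, cumulants and cuts

For algorithms we use the model of [7], in which real arithmetic and standard functions have unit cost. An fpras takes a system and $\epsilon\in(0,1]$, and runs in time polynomial in $n$ and $\epsilon^{-1}$. With probability at least $3/4$, its output has the correct sign and a magnitude correct within ratio $1+\epsilon$.

For hardness we use Turing machines and polynomial-time Turing reductions. A *graph* is a simple graph, regarded as a system with $V_{ij}=1$ on its edges. Fixed $a,b$ and fixed rationals $\beta,B$ define the problem $\mathrm{SIGN}(a,b,\beta,B)$:

> INSTANCE: A graph $G$.
>
> OUTPUT: The sign of $F_{a,b}(G)$ at $(\beta,B)$. Either answer is allowed if the value is zero.

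**Theorem 1** *Fix $a,b\ge0$ with $a+b\ge1$.*

(i) *If $a+b\le2$ or $(a,b)=(0,3)$, there is an fpras for $F_{a,b}$ on all ferromagnetic systems. Otherwise, for each rational $\beta>0$ there is $B_0>0$ such that $\mathrm{SIGN}(a,b,\beta,B)$ is #P-hard for all rational $B\in(0,B_0)$.*

(ii) *Let $b$ be even. If $a\le1$ or $(a,b)=(2,0)$, there is an fpras for $F_{a,b}$ on ferromagnetic systems with $B=0$. Otherwise $\mathrm{SIGN}(a,b,\beta,0)$ is #P-hard for every rational $\beta>0$.*

For odd $b$, the derivative vanishes at $B=0$.

Let $f(h)=\ln\cosh h$ and $\mu=\tanh h$. For $b\ge2$, induction and Rolle's theorem show that $f^{(b)}$ is a polynomial of degree $b$ in $\mu$, with simple zeros at $\pm1$ and at $b-2$ points placed symmetrically in $(-1,1)$. Hence $h_b>0$ for $b\ge4$, and $f^{(b)}$ changes sign there. For instance,

$$f^{(4)}=-2(1-\mu^2)(1-3\mu^2),\qquad f^{(5)}=8\mu(1-\mu^2)(2-3\mu^2),$$

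so $\tanh^2h_4=1/3$ and $\tanh^2h_5=2/3$.

**Theorem 2** *Fix $b\ge4$.*

(i) *On ferromagnetic systems with $\beta B>h_b$, there is a randomised approximation scheme for $F_{0,b}$ whose runtime is polynomial in $n$, $\epsilon^{-1}$ and $(\beta B-h_b)^{-1}$.*

(ii) *There is $\beta_b>0$ such that $\mathrm{SIGN}(0,b,\beta,B)$ is #P-hard for all rationals with $0<\beta<\beta_b$ and $0<\beta B<h_b$. One may take $\beta_4=\beta_5=\infty$.*

Write $h=\beta B$, $J_{ij}=\beta V_{ij}$ and $M=\sum_i\sigma_i$. Let $\kappa(\cdot,\ldots,\cdot)$ denote a joint cumulant under the Gibbs distribution, and $\kappa_b$ the $b$th cumulant of a single variable. Differentiation gives

$$\beta^{-b}F_{0,b}=\kappa_b(M),\qquad \beta^2F_{2,0}=\mathrm{Var}(\beta H),\qquad \beta^{1-b}F_{1,b}=b\,\kappa_b(M)+\kappa(-\beta H,M,\ldots,M),\tag{1}$$

where $b\ge1$ and $M$ occurs $b$ times in the last term.

The *augmented graph* has edge weights $J_{ij}$, and one extra vertex joined to every site by an edge of weight $h$. Let $S$ be the set of sites with spin $-1$, and $c(S)$ the weight of the cut it defines in this graph. Then $M=n-2|S|$ and $\beta H=2c(S)+\text{constant}$, so $\Pr(S)$ is proportional to $e^{-2c(S)}$.

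We use the following known properties of ferromagnets with $B\ge0$. Indices need not be distinct.

* *Griffiths' inequalities* [10]. Every product of spins has non-negative expectation, and any two such products have non-negative covariance.
* *The GHS inequality* [6]. $\kappa(\sigma_i,\sigma_j,\sigma_k)\le0$.
* *Signs of Ursell functions.* If $B=0$ and $b$ is even, then $(-1)^{b/2-1}\kappa(\sigma_{i_1},\ldots,\sigma_{i_b})$ is non-negative [15] and non-decreasing in each $J_{ij}$ [1].
* *The Lee–Yang theorem* [11]. Let $x_e=e^{-2J_e}$, and let $\partial S$ be the set of pairs of sites with exactly one member in $S$. Then $\sum_{S\subseteq[n]}\prod_{i\in S}z_i\prod_{e\in\partial S}x_e\ne0$ whenever all $|z_i|<1$.

## 3 An inequality for the higher susceptibilities

**Theorem 3** *Let $b\ge4$. Every ferromagnetic system with $h\ge h_b$ satisfies*

$$(-1)^b\kappa_b(M)\ \ge\ \tanh(h-h_b)\,\mathbf E|S|.$$

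A single spin shows that the sign can be wrong for $h$ just below $h_b$.

The proof uses the Lee–Yang theorem to write certain ratios of partition functions as averages of explicit functions. A Mayer expansion then expresses the odds of a negative spin in terms of those ratios, using only sums and products. Both operations preserve positivity of derivatives.

Put $j=b-1$ and $y_b=e^{-2h_b}$. Let $D=y\,d/dy$; in this section primes denote applications of $D$. Note that $y_b$ is the least positive zero of $D^j\bigl(y/(1+y)\bigr)$, and that $y_4=2-\sqrt3$ and $y_5=5-2\sqrt6$. Set $\gamma=\sqrt3$ if $b=4$, $\gamma=3$ if $b=5$, and $\gamma=0$ if $b\ge6$. Define $\mathcal K$ to be the set of smooth real functions $\varphi$ near $y_b$ such that

$$D^i\varphi\ge0\quad(0\le i<j),\qquad D^j\varphi+\gamma D^{j-1}\varphi\ge0\qquad\text{at }y=y_b.$$

This set contains $1$ and $y$, and is closed under non-negative linear combinations. By Leibniz's rule it is also closed under products. Finally, for real $y\in(-1,1)$ let

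$$g_\theta(y)=\mathrm{Re}\,\frac1{1+ye^{\mathrm i\theta}}=\sum_{k\ge0}(-y)^k\cos k\theta .$$

We need two analytic lemmas, which are proved at the end of the section.

**Lemma 4** *For every $\theta$, the function $y\,g_\theta(y)$ belongs to $\mathcal K$.*

**Lemma 5** *Let $r$ be analytic in the unit disc and real on the real axis, with $|r|\le\alpha$ for some $\alpha\in(0,1]$. Put $R=yr$, $g=1/(1+R)$ and $\delta=(1-\alpha)/(1+\alpha)$. Then for some probability measure $\nu$,*

$$g=\delta+(1-\delta)\int g_\theta\,d\nu(\theta)\qquad\text{on }(-1,1).\tag{2}$$

*Moreover, let $s=R'/(1+R)$, $t=R''/(1+R)$ and $s_0=y/(1+y)$, all evaluated at $y_b$. If $b\in\{4,5\}$ then $s\le(1-\delta)s_0$, and if $b=5$ then $t\le s_0$.*

**Proof of Theorem 3** Take $\alpha=e^{-2(h-h_b)}$, so that $\delta=\tanh(h-h_b)$. For $A\subseteq[n]$ define

$$\Xi_A(y)=\sum_{S\subseteq A}(\alpha y)^{|S|}\prod_{e\in\partial S}x_e ,$$

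where $\partial S$ is always taken in the whole system. The given field corresponds to $y=y_b$.

For $u\in A$ write $\Xi_A/\Xi_{A-u}=1+y\,r_{A,u}(y)$. Apply the Lee–Yang theorem with variable $\alpha y$ on $A-u$, variable $0$ outside $A$, and a free variable $z$ at $u$. It shows that $\Xi_{A-u}\cdot(1+z\,r_{A,u}/\alpha)\ne0$ for $|y|,|z|<1$. Hence $r_{A,u}$ is analytic and bounded by $\alpha$ in the disc. By (2) and Lemma 4,

$$y\,\Xi_{A-u}/\Xi_A\in\mathcal K.\tag{3}$$

Now fix a site $v$, and let $r=r_{[n],v}$. We claim that $r\in\mathcal K$. With $w_i=\prod_{e\ni i}x_e$, we have

$$\prod_{e\in\partial S}x_e=\prod_{i\in S}w_i\prod_{e\subseteq S}\bigl(1+(x_e^{-2}-1)\bigr).$$

Expand the last product as a sum over graphs on $S$. All terms are non-negative, since the system is ferromagnetic. Grouping the terms with $v\in S$ by the vertex set $C$ of the component of $v$ gives

$$\Xi_{[n]}-\Xi_{[n]-v}=\sum_{C\ni v}z(C)\,y^{|C|}\,\Xi_{[n]-C}$$

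for certain constants $z(C)\ge0$. Therefore

$$r=\sum_{C\ni v}z(C)\,\frac{y^{|C|-1}\,\Xi_{[n]-C}}{\Xi_{[n]-v}}.$$

Each fraction telescopes into $|C|-1$ factors of the form (3), which proves the claim.

Let $p=R/(1+R)$, with $R$ and $g$ as in Lemma 5. Then $p(y_b)=\Pr(v\in S)$, and $\kappa_b(M)$ is the sum over $v$ of $(-2)^bD^jp(y_b)$. As $2^b>12$, it suffices to show that $D^jp\ge\delta p/12$ at $y_b$.

*Case I: $b\ge6$.* We have $p=r\cdot yg$, and both factors have non-negative derivatives up to order $j$. By (2) and Lemma 4, $D^j(yg)\ge\delta y$. Hence $D^jp\ge\delta yr\ge\delta p$.

*Case II: $b=4$.* The chain rule and the identity $D^iR=y(D+1)^ir$ give

$$\begin{aligned}(1+R)^2p'''&=R'''-6sR''+6s^2R'\\&=y\bigl[r'''+(3-6s)r''+(3-12s+6s^2)r'+(1-6s+6s^2)r\bigr].\end{aligned}$$

Here $s\ge0$ because $r\in\mathcal K$, and $s\le s_0=(3-\sqrt3)/6$. Thus $3-6s\ge\gamma$, and the coefficient of $r'$ is positive. The coefficient of $r$ equals $6(s_0-s)(1-s-s_0)\ge s_0-s\ge\delta s_0$. So the whole expression is at least $\delta s_0R$. Since $R\le y$, we obtain $p'''\ge\delta p\,y/(1+y)^2=\delta p/6$.

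*Case III: $b=5$.* In the same way, with $T=36s^2-6t$,

$$\begin{aligned}(1+R)^2p''''&=R''''-8sR'''+TR''-24s^3R'\\&=y\bigl[r''''+(4-8s)r'''+(6-24s+T)r''\\&\qquad+(4-24s+2T-24s^3)r'+(1-8s+T-24s^3)r\bigr].\end{aligned}$$

We have $s\ge0$ and $s,t\le s_0<0.092$. Thus $4-8s\ge\gamma$, and the coefficients of $r''$ and $r'$ are positive. The coefficient of $r$ is at least $1-6s_0-8s+36s^2-24s^3$. This polynomial vanishes at $s=s_0$ and has slope below $-1$ on $[0,s_0]$, so it is at least $s_0-s\ge\delta s_0$. As before, $p''''\ge\delta p\,y/(1+y)^2=\delta p/12$. □

It remains to prove the two lemmas. We shall use the elementary bound, valid for $\alpha_2>0$,

$$\sum_{k\ge0}\alpha_k\cos k\theta\ \ge\ \alpha_0-\alpha_2-\frac{\alpha_1^2}{8\alpha_2}-\sum_{k\ge3}|\alpha_k|,\tag{4}$$

which follows by minimising the first three terms as a quadratic in $\cos\theta$.

**Proof of Lemma 4** At $y=y_b$ we have $D^i(yg_\theta)=yP_i(\theta)$, where

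$$P_i(\theta)=(D+1)^ig_\theta=\sum_{k\ge0}(k+1)^i(-y)^k\cos k\theta .$$

*Case I: $b\ge6$.* Put $A=2^jy$ and $a_k=(k+1)^jy^k=A^k\bigl((k+1)/2^k\bigr)^j$. If $A\le1.4$, then $a_{k+1}/a_k<1/3$ for $k\ge1$, and $a_{k+1}/a_k<0.11$ for $k\ge4$.

For $j=5$ and $A=1.4$, the alternating sum $\sum(-1)^ka_k$ is at most $1-a_1+a_2-a_3+a_4<-0.009$. For $j\ge6$ and $A=4/3$, it is at most $1-a_1+a_2<-0.01$. Since $y_b$ is the least positive zero of this sum, the actual value of $A$ is below $1.4$ when $j=5$, and below $4/3$ when $j\ge6$.

For $i<j$ it follows that $P_i\ge1-\sum_{k\ge1}a_k/(k+1)\ge1-\frac23a_1>0$. For $i=j$, use $P_j(0)=0$ and $1-\cos k\theta\le k^2(1-\cos\theta)$. With $u=1+2\cos\theta$,

$$P_j(\theta)=\sum_{k\ge1}(-1)^{k-1}a_k(1-\cos k\theta)\ \ge\ (1-\cos\theta)\bigl[a_1-(1+u)a_2+u^2a_3-17a_4\bigr].$$

If $j\ge6$, the bracket is at least $a_1-4a_2-17a_4\ge a_1(1-0.950-0.038)>0$. If $j=5$, minimising over $u$ shows that it is at least

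$$a_1-a_2-\frac{a_2^2}{4a_3}-17a_4\ \ge\ a_1(1-0.333-0.451-0.140)>0.$$

*Case II: $b=4$.* Put $\xi=-\ln y$ and $q=1/(\cosh\xi+\cos\theta)$. Then $2g_\theta=1+q\sinh\xi$, $D=-d/d\xi$ and $Dq=q^2\sinh\xi$. At $y_4$ we have $\cosh\xi=2$ and $1/3\le q\le1$. Differentiating,

$$\begin{aligned}2P_0&=1+\sqrt3\,q,\\2P_1&=1-(2-\sqrt3)q+3q^2,\\2P_2&=1-(4-2\sqrt3)q-(6\sqrt3-6)q^2+6\sqrt3\,q^3,\\2(P_3+\sqrt3P_2)&=1+\sqrt3-2q-(12\sqrt3-15)q^2-(54-18\sqrt3)q^3+54q^4.\end{aligned}$$

The first two are plainly positive. The third exceeds $0.46-(4.5q^2-10q^3)\ge0.46-0.135$. The fourth exceeds

$$\tfrac83-2q-6q^2-24q^3+54q^4=\tfrac23\bigl[(9q^2-2q-1)^2+5q^2-7q+3\bigr]>0.$$

*Case III: $b=5$.* Here $y=0.10102\ldots$ For $i\le2$ we have $P_i\ge1-\sum_{k\ge1}(k+1)^2y^k>0.48$. Inequality (4) gives

$$P_3\ge1-0.276-0.297-0.083>0,\qquad P_4+3P_3\ge4-1.654-1.235-0.6>0.\qquad\square$$

**Proof of Lemma 5** Since $|R|\le\alpha$, the function $2g-1=(1-R)/(1+R)$ has real part at least $\delta$, and it equals $1$ at the origin. Herglotz's theorem therefore gives

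$$\frac{2g-1-\delta}{1-\delta}=\int\frac{1-ye^{\mathrm i\theta}}{1+ye^{\mathrm i\theta}}\,d\nu(\theta)$$

for a probability measure $\nu$. Taking real parts yields (2).

With $\xi$ and $q$ as in the preceding proof, $-2Dg_\theta=q\cosh\xi-q^2\sinh^2\xi$. At $y_4$ and $y_5$ we have $\cosh\xi\ge2$, so this is decreasing in $q$ on the range $q\ge1/(\cosh\xi+1)$. Thus $\theta=0$ both maximises $-Dg_\theta$ and minimises $g_\theta$. By (2), $-Dg\le(1-\delta)y/(1+y)^2$ and $g\ge1/(1+y)$. Hence $s=-Dg/g\le(1-\delta)s_0$.

Finally, $1-r$ has non-negative real part. So $1-r=\int(1+2\sum_{k\ge1}y^k\cos k\theta)\,d\tilde\nu$ on the real axis, for a non-negative measure $\tilde\nu$. As $(1-s_0)y=s_0$ at $y_b$,

$$R''-s_0R=s_0-y\int\Bigl[1-s_0+2\sum_{k\ge1}\bigl((k+1)^2-s_0\bigr)y^k\cos k\theta\Bigr]d\tilde\nu .$$

At $y_5$, inequality (4) bounds the integrand below by $0.908-0.182-0.429-0.04>0$. Hence $t\le s_0$. □

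## 4 Estimating the derivatives of fixed sign

Our algorithms follow the plan of Karger's fpras for network unreliability [8]. If departures from the ground state are reasonably likely, we sample. If they are rare, we list the cuts of nearly minimum weight. Lemma 11 of [7] plays a similar part for cycles. Correlation inequalities ensure that the quantity to be estimated is not small in the first case. The two tools are stated next, and proved after the theorem.

**Lemma 6** *The expectation of $M$, and each joint cumulant of $M$ and $\beta H$ of fixed order at least two, is bounded in magnitude by a polynomial in $n$. Each can be estimated within additive error $\eta$, with high probability, in time polynomial in $n$ and $\eta^{-1}$.*

**Lemma 7** *Fix $r\ge1$. Take a weighted graph with between $2$ and $N$ vertices, one of them distinguished. Choose a set $S$ of the other vertices with probability proportional to $e^{-2c(S)}$, and let $c^*$ be the minimum cut weight. Put $L=K\ln(N/\epsilon)$, where $K=K(r)$ is a sufficiently large constant.*

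(i) *If $c^*<L$, then $\Pr(S\ne\varnothing)\ge e^{-2L}/2$.*

(ii) *If $c^*\ge L$, then $\Pr(S\ne\varnothing)\le\epsilon$, and $\kappa_r(|S|)$ and $\kappa_r(c(S))$ can be approximated within ratio $1+\epsilon$ in randomised time polynomial in $N$.*

**Theorem 8** *The approximation schemes asserted in Theorems 1 and 2 exist.*

**Proof** The first derivatives are covered by [7]. It is enough to achieve ratio $1+O(\epsilon)$ for small $\epsilon$. Let $N=n+1$, and call a quantity *large* if it has an explicit lower bound that is inverse polynomial in the parameters allowed in the runtime. By Lemma 6, any expression in (1) whose magnitude is large can be approximated by sampling.

*Case I: $B=0$, $a\le1$, and $b\ge2$ even.* Expand $\kappa_b(M)$ by multilinearity. All terms have the same sign, and each of the $n$ diagonal terms is the non-zero integer $f^{(b)}(0)$. So $|\kappa_b(M)|\ge n$. Also $\kappa(-\beta H,M,\ldots,M)=\sum J_{ij}\,\partial\kappa_b(M)/\partial J_{ij}$ does not have the opposite sign. Both relevant expressions in (1) are therefore large.

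*Case II: $(a,b)=(1,1)$, or $a=0$ and $b\ge2$.* Let $Q$ be the corresponding expression in (1). When $b\ge4$ we assume $h>h_b$. Write $m_i=\mathbf E\sigma_i$. Griffiths' inequalities give $m_i\ge\tanh h$, and so $1-m_i^2\ge2\Pr(i\in S)$. From these inequalities, the GHS inequality and Theorem 3, we obtain

$$|Q|\ \ge\ \begin{cases}n\tanh h&\text{for }(1,1);\\ \sum_i(1-m_i^2)\ge2\Pr(S\ne\varnothing)&\text{for }(0,2);\\ \sum_i2m_i(1-m_i^2)\ge4\tanh h\,\Pr(S\ne\varnothing)&\text{for }(0,3);\\ \tanh(h-h_b)\Pr(S\ne\varnothing)&\text{for }(0,b),\ b\ge4.\end{cases}$$

For $(1,1)$ and $(0,3)$ we first reduce to the case that $h$ is large. Regard $Q$ as a function of $h$ with the $J_{ij}$ fixed. Then $Q(0)=0$, and by Lemma 6 the second derivative of $Q$ is polynomially bounded on $[0,1]$. Reversing all spins changes a weight by a factor of at most $e^{2nh}$, so $m_i\le\tanh nh$. The bounds above thus give $|Q(h)|\ge h/2$ for $h\le1/n$. Consequently, for a suitable inverse polynomial $h_0$, the value $hQ(h_0)/h_0$ approximates $Q(h)$ within ratio $1+\epsilon$ for all $h\le h_0$.

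This settles $(1,1)$. In the other cases, compute the minimum cut of the augmented graph and apply Lemma 7. If $c^*<L$ then $|Q|$ is large. Otherwise the lemma approximates $Q=(-2)^b\kappa_b(|S|)$ directly.

*Case III: $(a,b)=(2,0)$.* Give the extra vertex a free spin, so that the augmented graph becomes a system in zero field, with distribution $\pi$. For an edge $e=\{i,j\}$ put $\sigma_e=\sigma_i\sigma_j$. By symmetry, we need the variance of $Y=\sum_eJ_e\sigma_e$.

Call an edge *strong* if $J_e\ge\epsilon/N^2$, and call the components formed by the strong edges *blocks*. Let $\pi_0$ be the distribution obtained by deleting all edges between blocks. Then $e^{-\epsilon}\le\pi/\pi_0\le e^\epsilon$. Apply Lemma 7 to each block with at least two vertices, retaining all its internal edges.

Suppose some block has $c^*<L$. Under $\pi$, its spins fail to agree with probability at least $e^{-2L}/6$. Some edge $e$ of a strong spanning tree therefore has $\Pr(\sigma_e=-1)\ge e^{-2L}/6N$. By Griffiths' inequalities,

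$$\mathrm{Var}\,Y\ge J_e^2\,\mathrm{Var}\,\sigma_e\ge2J_e^2\Pr(\sigma_e=-1),$$

which is large.

Suppose instead that no block has $c^*<L$. Since $\mathrm{Var}\,Y=\min_x\mathbf E(Y-x)^2$, we may work under $\pi_0$ at the cost of a factor $e^\epsilon$. Split $Y$ into sums $Y_C$ over edges within a block $C$, and sums $Y_{CC'}$ over edges between two blocks. Under $\pi_0$ the blocks are independent, and each is symmetric under reversal of its spins. Hence all these sums are uncorrelated, and each $Y_{CC'}$ has mean zero.

Lemma 7 approximates each $\mathrm{Var}\,Y_C$, which is four times the variance of the cut weight in $C$. If $J_{CC'}$ is the total weight between $C$ and $C'$, then $|Y_{CC'}|\le J_{CC'}$, with equality when each block is constant. So $(1-2\epsilon)J_{CC'}^2\le\mathrm{Var}\,Y_{CC'}\le J_{CC'}^2$. Adding these estimates completes the algorithm. □

**Proof of Lemma 6** The quantities concerned are expressible through moments of $|S|$ and $c(S)$ of bounded order. We have $|S|\le n$ and $\Pr(c(S)\ge x)\le2^ne^{-2x}$. Thus the moments are polynomially bounded, and truncating $c(S)$ at a polynomial in $n$ and $\eta^{-1}$ changes them negligibly.

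Randall and Wilson [13], using the fpras of [7], sample the spins of any ferromagnet within variation distance $\zeta$ in time polynomial in $n$ and $\zeta^{-1}$. (A field is handled by passing to the augmented graph.) Sample means of the truncated variables give the required estimates. □

**Proof of Lemma 7** Let $\omega=e^{-2c^*}$. Part (i) holds because $\Pr(S\ne\varnothing)\ge\omega/(1+\omega)$.

For part (ii) we use two results of Karger and Stein [9]. For each positive integer $k$ there are at most $N^{2k}$ cuts of weight at most $kc^*$, and those of weight at most $2c^*$ can be listed in randomised polynomial time.

Let $X$ be $|S|$ or $c(S)/c^*$, so that $1\le X\le Nc(S)/c^*$ for $S\ne\varnothing$. The list yields

$$T=\sum_{0<c(S)\le2c^*}X^re^{-2c(S)}\ \ge\ \omega .$$

Cuts of weight between $kc^*$ and $(k+1)c^*$ contribute at most $N^{2k+2}(N(k+1))^r\omega^k$ to any unnormalised moment of order at most $r$. For large $K$, the normalising constant is therefore $1+O(N^4\omega)$, the moments of positive order are $O(N^{r+4}\omega)$, and the cuts omitted from $T$ contribute $O(N^{r+6}\omega^2)$.

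The cumulant $\kappa_r(X)$ differs from $\mathbf EX^r$ by a combination of products of two or more moments. Hence $\kappa_r(X)=T+O(N^{2r+8}\omega^2)$. Since $\omega\le(\epsilon/N)^{2K}$, the lemma follows. □

## 5 Changes of sign

We now show that none of the remaining derivatives has a fixed sign, even among unweighted graphs at a prescribed temperature.

**Theorem 9** *At the point $(\beta,B)$, the derivative $F_{a,b}$ is positive on some graph and negative on another in each of the following cases:*

(i) *$B=0$, $\beta>0$, $b$ is even, $a\ge2$ and $(a,b)\ne(2,0)$;*

(ii) *$a+b\ge3$, $(a,b)\ne(0,3)$, $\beta>0$ and $0<B<B_0$, for some $B_0=B_0(a,b,\beta)>0$;*

(iii) *$a=0$, $b\ge4$, $0<\beta B<h_b$ and $\beta<\beta_b$, for some $\beta_b>0$ with $\beta_4=\beta_5=\infty$.*

It is convenient to design the examples in a wider class. A *skeleton* has non-negative integer interactions $V_{ij}$ and *masses* $\ell_i\in\{0,1\}$. Its partition function is

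$$W(\beta,B)=\sum_{\boldsymbol\sigma}\exp\Bigl(\beta\sum V_{ij}\sigma_i\sigma_j+\beta B\sum\ell_i\sigma_i\Bigr).$$

For large $N$, form a graph $G_N$ by replacing site $i$ with a clique, of size $N$ if $\ell_i=1$ and of size $\lceil\sqrt N\rceil$ otherwise. Join cliques $i$ and $j$ by $V_{ij}$ distinct edges. The proofs of the next two lemmas follow that of the theorem.

**Lemma 10** *If $a+b\ge2$, then $N^{-b}F_{a,b}(G_N)$, evaluated at $(\beta,B/N)$, converges to $\partial_\beta^a\partial_B^b\ln W(\beta,B)$, locally uniformly in $\beta>0$ and $B$.*

**Lemma 11** *Let $\varphi\not\equiv0$ be real analytic on $(u_0,\infty)$, where $u_0\ge-\infty$. Suppose that $\varphi$ tends to $0$ at $u_0$, and that $\varphi$ and all its derivatives tend to $0$ at $\infty$. Then every derivative of $\varphi$ of positive order takes both signs.*

**Proof of Theorem 9** (i) By Lemma 10, skeletons of both signs suffice. We first build an adjustable interaction. For real $\tau$ and a large integer $k$, a *chain* is a path of $L=\lceil e^{2\beta k+\tau}\rceil$ edges, each of interaction $k$, whose internal sites have mass zero. At inverse temperature $\tilde\beta$, summing out the internal spins leaves the factor

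$$\tfrac12(2\cosh\tilde\beta k)^L\bigl(1+\sigma\sigma'\tanh^L\tilde\beta k\bigr)$$

on the end spins $\sigma,\sigma'$. Put $\tilde\beta=\beta-z/2k$ and $\lambda(\tau)=\exp(-2e^\tau)$. As $k\to\infty$,

$$\tanh^L\tilde\beta k\to\lambda(\tau+z),\qquad L\ln(2\cosh\tilde\beta k)-Lk\tilde\beta\to e^{\tau+z},\tag{5}$$

locally uniformly in complex $z$. Derivatives in $z$ therefore converge as well. The linear term $Lk\tilde\beta$ is irrelevant, since $a\ge2$.

*Case I: $b\ge2$.* Join two sites of mass one by a chain. Let

$$P(\lambda)=\frac{\partial^b}{\partial h^b}\ln(\cosh^2h+\lambda\sinh^2h)\Big|_{h=0}.$$

Expanding $\ln(1+\lambda\tanh^2h)$ shows that $P$ is a polynomial of degree exactly $b/2$. By (5), at $B=0$,

$$(-2k)^{-a}\partial_\beta^a\partial_B^b\ln W\ \to\ \beta^b\frac{d^a}{d\tau^a}P(\lambda(\tau)).$$

Lemma 11, applied to the first derivative of $P(\lambda(\tau))$, shows that the limit takes both signs as $\tau$ varies.

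*Case II: $b=0$ and $a\ge3$.* Replace every edge of the $t\times t$ square grid, with edge set $E_t$, by a chain. By (5), $(-2k)^{-a}\partial_\beta^a\ln W$ tends to $t^2\varphi_t^{(a)}(\tau)$, where

$$\varphi_t(\tau)=t^{-2}\Bigl[|E_t|e^\tau+\ln\sum_{\boldsymbol\sigma}\prod_{\{i,j\}\in E_t}\bigl(1+\lambda(\tau)\sigma_i\sigma_j\bigr)\Bigr].$$

These functions are uniformly bounded on compact sets. They converge to $2e^\tau-2\ln\cosh J+\Phi(J)$, where $\tanh J=\lambda(\tau)$ and $\Phi$ is the limit of $t^{-2}\ln Z$ for the square lattice with coupling $J$. By Onsager's solution [12], $\Phi$ is analytic except at one point, near which $\Phi'$ is bounded and $\Phi''$ is unbounded. So the limit of $\varphi_t$ has unbounded second derivative near some finite $\tau$.

Suppose that no $\varphi_t^{(a)}$ takes both signs. Then every $\varphi_t^{(a-1)}$ is monotone. By the mean value theorem for finite differences, for each order $i$ and each fixed interval there is a point of the interval at which $|\varphi_t^{(i)}|$ is bounded independently of $t$. Monotonicity then bounds $\varphi_t^{(a-1)}$ uniformly on compact sets, and repeated integration does the same for $\varphi_t''$. This is a contradiction. Hence some $\varphi_t^{(a)}$ takes both signs.

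(ii) For $(a,b)=(3,0)$, use the two graphs from (i) and continuity in $B$. Otherwise take the skeleton with one site of mass one, so that $G_N$ is complete and $W=2\cosh\beta B$. With $u=\beta B$,

$$\beta^aB^b\,\partial_\beta^a\partial_B^b\ln W=u^a\frac{d^a}{du^a}\bigl[u^bf^{(b)}(u)\bigr].$$

Exchanging $\beta$ and $B$ shows that this function of $u$ is symmetric in $a$ and $b$. To study its sign we may therefore assume $a\le b$. If $a\ge1$, then $b\ge2$, and we apply Lemma 11 to $u^bf^{(b)}(u)$ on $(0,\infty)$. If $a=0$, then $b\ge4$, and we apply it to $f'''$. In both cases the function takes both signs.

By Lemma 10 there are intervals $I_+,I_-\subset(0,\infty)$ of positive length such that, for all large $N$, the sign of $F_{a,b}(G_N)$ at $(\beta,B)$ is $\pm$ whenever $NB\in I_\pm$. For all sufficiently small $B$, both conditions can be met.

(iii) Join one extra vertex to $k\ge0$ vertices of a clique of size $N$. Divide $Z$ by $\exp\bigl(\beta\binom N2+hN\bigr)$ and let $N\to\infty$. For $\mathrm{Re}\,h>0$ the all-negative assignment to the clique becomes negligible, and so do the non-constant assignments, by (6) below. The quotient thus tends to $2\cosh(h+\beta k)$, locally uniformly in $h$. Hence

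$$F_{0,b}\to\beta^bf^{(b)}(h+\beta k).$$

Large $k$ gives the sign of $f^{(b)}$ on $(h_b,\infty)$. The opposite sign holds on $(h',h_b)$, where $h'$ is the preceding zero. For $b\le5$ we have $h'\le0$, so $k=0$ gives this sign. For $b\ge6$ take $\beta_b=h_b-h'$; then some $h+\beta k$ lies in $(h',h_b)$. □

**Proof of Lemma 10** Divide $Z(G_N)$ by $e^{\beta E_N}$, where $E_N$ counts the edges inside cliques. This does not affect derivatives of $\ln Z$ of order at least two. Let $(\beta,B)$ range over a compact complex set with $\mathrm{Re}\,\beta>0$. The factors due to the field $B/N$ and to the edges between cliques are bounded. The non-constant assignments to a clique of size $q$ have total internal weight, in modulus, at most

$$2\sum_{1\le i\le q/2}\binom qi e^{-2i(q-i)\mathrm{Re}\,\beta}\ \le\ 2\bigl[(1+e^{-q\,\mathrm{Re}\,\beta})^q-1\bigr]\to0.\tag{6}$$

The total weight of the remaining assignments converges uniformly to $W$. Cauchy's estimates give convergence of the derivatives, and $W>0$ at real points. □

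**Proof of Lemma 11** Since $\varphi$ is non-zero and vanishes at both ends, $\varphi'$ takes both signs. It therefore has a zero $u_1$, and satisfies the hypotheses on $(u_1,\infty)$. The result follows by induction. □

## 6 Hardness results

Throughout this section $\beta>0$ and $B\ge0$ are fixed rationals, $a+b\ge1$, and $b$ is even if $B=0$. We write $F(G)$ for $F_{a,b}(G)$ at $(\beta,B)$. Note that $F$ is additive over disjoint unions, and is bounded by a polynomial in the size of $G$.

**Theorem 12** *If $F$ is positive on some graph and negative on another, then $\mathrm{SIGN}(a,b,\beta,B)$ is #P-hard.*

The reduction uses a single family of gadgets. Let $G$ have $n$ vertices, and let $k\ge3$.

* If $B>0$, choose a vertex $v$ and form $G^{(k)}$ by attaching $k$ leaves to it. Put $g=\Pr_G(\sigma_v=-1)/\Pr_G(\sigma_v=+1)$.
* If $B=0$, choose vertices $u,v$, possibly equal, and form $G^{(k)}$ by joining them with a new path of $k$ edges. Put $g=\mathbf E_G(\sigma_u\sigma_v)$.

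The following lemma is proved at the end of the section.

**Lemma 13** *There are constants $\rho\in(0,1)$, $c_0\ne0$ and $c_1$, computable to $p$ bits in time polynomial in $p$, and an integer $d$, all independent of $G$, such that*

$$F(G^{(k)})=c_1k+c_G+\rho^kQ_G(k)+O\bigl((nk)^{O(1)}\rho^{2k}\bigr).$$

*Here $c_G$ is independent of $k$, and $Q_G$ is a polynomial of degree at most $d$ in which $k^d$ has coefficient $c_0g$.*

**Proof of Theorem 12** Real constants are handled through rational approximations with polynomially many bits. Define

$$\Delta_k(G)=F(G^{(k+2)})-2F(G^{(k+1)})+F(G^{(k)}).$$

By Lemma 13,

$$\Delta_k(G)=\rho^k\tilde Q_G(k)+O\bigl((nk)^{O(1)}\rho^{2k}\bigr),\tag{7}$$

where $\tilde Q_G$ has degree at most $d$, and its coefficient of $k^d$ is $(1-\rho)^2c_0g$.

*Step 1: a ruler.* Given a rational $x$ and an integer $p$, we construct a graph whose value of $F$ is within $2^{-p}$ of $x$. The time is polynomial in $p$ and in the magnitude and length of $x$.

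Let $U$ be a single vertex, so that $U^{(k)}$ is a star or a cycle and $g\ne0$. By (7), $\Delta_k=\Delta_k(U)$ is asymptotic to a non-zero multiple of $k^d\rho^k$. Fix $k_0$ such that, for $k\ge k_0$, the $\Delta_k$ have a common sign and $\rho/2<\Delta_{k+1}/\Delta_k<1$. We take this sign to be positive, the other case being symmetric.

Fix graphs $G_+,G_-$ with $F(G_+)>0>F(G_-)$. Choose a constant $w>F(G_+)-F(G_-)$ and an integer $K>\max(2/\rho,\,w/\Delta_{k_0})$. Let $k_1=O(p)$ satisfy $\Delta_{k_1}<2^{-p-1}$.

Start with $K$ pairs of copies of $U^{(k+1)}$ for each $k_0\le k\le k_1$. Add copies of $G_+$ or $G_-$ until the value of the union lies in $[x-w,x]$. Replacing a pair of copies of $U^{(k+1)}$ by $U^{(k)}$ and $U^{(k+2)}$ raises the value by $\Delta_k$. For $k=k_0,\ldots,k_1$ in turn, make as many replacements as possible without passing $x$. At the start of stage $k$ the deficit is below $K\Delta_k$, so at its end the deficit is below $\Delta_k<K\Delta_{k+1}$. The final graph has the required value.

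*Step 2: measuring $F$.* Present the oracle with the union of $G$ and a ruler graph for $-x$. Its answer certifies either $F(G)\ge x-2^{-p}$ or $F(G)\le x+2^{-p}$. Binary search therefore finds $F(G)$ to any polynomial number of bits.

*Step 3: measuring $Z$.* By (7), the $d$th finite difference of $\rho^{-k}\Delta_k(G)$ with respect to $k$ is

$$d!\,(1-\rho)^2c_0\,g+O\bigl((nk)^{O(1)}\rho^k\bigr).$$

Taking $k$ polynomially large, we obtain $g$ to any polynomial number of bits. So we can measure correlations when $B=0$, and single-spin expectations when $B>0$.

Let $G+e$ be $G$ with a new edge $e=\{u,v\}$. Then

$$\frac{Z(G+e)}{Z(G)}=\cosh\beta+\sinh\beta\;\mathbf E_G(\sigma_u\sigma_v).$$

For $B>0$ we use instead

$$\frac{Z(G+e)}{Z(G)}=\frac{\cosh\beta\;\mathbf E_G\sigma_v+\sinh\beta\;\mathbf E_G\sigma_u}{\mathbf E_{G+e}\,\sigma_v},$$

in which the denominator is at least $\tanh\beta B$. Adding edges one at a time, we can compute $Z$ for any graph to any polynomial number of bits.

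*Step 4: counting.* Counting perfect matchings in a cubic graph is #P-hard [2]. Let $\Gamma$ be cubic, with $n$ vertices and $m$ edges. Form $\Gamma_{k,l}$ by replacing every edge with $k$ paths of length two, and attaching $l$ leaves to each original vertex. Summing out a path or a leaf leaves the respective factor

$$2\cosh\beta(B+\sigma_i+\sigma_j)=Ce^{J\sigma_i\sigma_j+\theta(\sigma_i+\sigma_j)},\qquad 2\cosh\beta(B+\sigma_i)=C'e^{\theta'\sigma_i},$$

for explicit constants. Strict convexity of $\ln\cosh$ gives $J>0$. Also $\theta'>0$ if $B>0$, while $\theta=\theta'=0$ if $B=0$.

Let $N_{i,q}$ count the sets of $q$ vertices of $\Gamma$ that define a cut of $i$ edges. Up to a known factor, $Z(\Gamma_{k,l})$ equals

$$\sum_{i,q}N_{i,q}\,e^{-2kJi}\,e^{-2(\beta B+3k\theta+l\theta')q}.$$

If $B>0$, interpolation over $l=0,\ldots,n$ separates the values of $q$. Thus for either value of the field we obtain $\sum_iN_ie^{-2kJi}$, where $N_i=\sum_qN_{i,q}$. Interpolation over $k=0,\ldots,m$, followed by rounding, gives the integers $N_i$. The interpolation points lie in $(0,1]$ and are at least $2^{-n^{O(1)}}$ apart, so polynomially many bits suffice.

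Finally, the high-temperature expansion [7, Theorem 1] gives

$$\sum_iN_i(1+\lambda)^{m-i}(1-\lambda)^i=2^n\sum_X\lambda^{|X|},$$

where $X$ ranges over the edge sets with all degrees even. In a cubic graph, such a set has $n$ edges exactly when its complement is a perfect matching. The coefficient of $\lambda^n$ yields the required count. □

**Proof of Theorems 1 and 2** The algorithms are supplied by Theorem 8. The hardness statements follow from Theorems 9 and 12. □

**Remarks** (i) The hardness concerns signs and relative error. Additive approximation remains easy by Lemma 6, and the reduction necessarily queries graphs on which the derivative is extremely close to zero.

(ii) Our hard instances may be disconnected and have unbounded degree. We have not classified bounded-degree graphs, or derivatives with $a\ge1$ in a prescribed large field. At the single value $\beta B=h_b$, Theorem 3 fixes the sign of $F_{0,b}$, but we do not claim an fpras.

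**Proof of Lemma 13** We first show that, as a function of $(\beta,B)$ near the given point,

$$\ln Z(G^{(k)})=k\ln\Lambda+L_G+\ln(1+g\rho^k).\tag{8}$$

Here $\Lambda$ and $\rho$ are analytic and independent of $G$ and $k$, while $L_G$ and $g$ are analytic and independent of $k$. At the given point, $g$ has the value specified before the lemma.

*Case I: $B>0$.* Summing out the leaves gives (8), with

$$\Lambda=2\cosh\beta(B+1),\qquad\rho=\frac{\cosh\beta(B-1)}{\cosh\beta(B+1)}.$$

Both first derivatives of $\ln\rho$ are strictly negative. By the chain rule, $\partial_\beta^a\partial_B^b(g\rho^k)$ is $\rho^k$ times a polynomial in $k$ of degree at most $d=a+b$. Its coefficient of $k^d$ is $g\,(\partial_\beta\ln\rho)^a(\partial_B\ln\rho)^b$.

*Case II: $B=0$.* The transfer matrix $\exp\bigl(\beta\sigma\sigma'+\beta B(\sigma+\sigma')/2\bigr)$ has the distinct eigenvalues

$$\Lambda_\pm=e^\beta\cosh\beta B\pm\bigl(e^{2\beta}\sinh^2\beta B+e^{-2\beta}\bigr)^{1/2}.$$

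Summing out the path leaves a factor $\Lambda_+^k\psi_++\Lambda_-^k\psi_-$. The $\psi_\pm$ are functions of $\sigma_u,\sigma_v$, analytic in $(\beta,B)$, which equal $1/2$ and $\sigma_u\sigma_v/2$ respectively at $B=0$. So (8) holds with $\Lambda=\Lambda_+$, $g=\mathbf E_G\psi_-/\mathbf E_G\psi_+$ and $\rho=\Lambda_-/\Lambda_+=2\sinh(2\beta)/\Lambda_+^2$.

The function $\rho$ is even in $B$. At $B=0$ it equals $\tanh\beta$, and satisfies $\partial_\beta\ln\rho>0$ and $\partial_B^2\ln\rho<0$. In the chain rule for $\partial_\beta^a\partial_B^b(ge^{k\ln\rho})$, each factor of $k$ comes with a derivative of $\ln\rho$, and derivatives of odd order in $B$ vanish. The degree in $k$ is therefore at most $d=a+b/2$, and the coefficient of $k^d$ is

$$g\,\frac{b!}{2^{b/2}(b/2)!}\,(\partial_\beta\ln\rho)^a(\partial_B^2\ln\rho)^{b/2}.$$

In both cases $g$ is a ratio of expectations of bounded functions, whose denominator is at least $1/2$ at the given point. Its derivatives of fixed order are thus polynomially bounded in $n$, and those of $z=g\rho^k$ are $O((nk)^{O(1)}\rho^k)$. Since $z\ge0$ at that point, the derivatives of $\ln(1+z)-z$ are $O((nk)^{O(1)}\rho^{2k})$. Differentiating (8) completes the proof. □
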